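\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\phi}{\varphi}
\renewcommand{\hat}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Var}{Var}
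\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{When Is a Simple Exponentially Weighted Average Forecaster Sufficient?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential weighting on a net of the comparison class is the standard example of a suboptimal method in online nonparametric regression. This verdict rests on an upper bound. We determine the actual regret of the method when the net, its weights and the learning rate are chosen optimally. For Lipschitz functions, uniform weights on the Kolmogorov--Tikhomirov net attain the minimax regret $T^{1/3}$, instead of $\sqrt T$, once the learning rate is raised to $T^{1/3}$. No smaller order of learning rate works, whatever the net. On the Sobolev ball $W^{s,q}$, the method attains the minimax exponent if and only if $q=1$ or $q\geq2$. Under a metric entropy of order $\epsilon^{-p}$ with $p<2$, its worst-case exponent is exactly $p/(p+1)$ for general classes and $\min\{p,1\}/2$ for convex classes.
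\end{abstract}

\section{Introduction}

We study online regression with the square loss on individual sequences. At round $t$, the forecaster receives an input $x_t\in\cX$, outputs $\hat y_t\in\R$, and then sees a label $y_t\in[-1,1]$. Its regret against a class $\cF$ of functions from $\cX$ to $[-1,1]$ is
\[
\Reg_T(\cF)\triangleq\sum_{t=1}^T(y_t-\hat y_t)^2-\inf_{f\in\cF}L_T(f)\,,\qquad L_T(f)\triangleq\sum_{t=1}^T\bigl(y_t-f(x_t)\bigr)^2 .
\]

This paper is about one method. Given a prior $\pi$ on a finite subset of $\cF$, such as the uniform distribution on a proper net, and a learning rate $\eta>0$, the Exponentially Weighted Average forecaster (EWA) predicts
\[
\hat y_t=\sum_g\rho_t(g)\,g(x_t)\,,\qquad \rho_t(g)\propto\pi(g)\,e^{-\eta L_{t-1}(g)} .
\]
We ask how good it can be made. That is, we look for the order of magnitude of
\[
\cE_T(\cF)\triangleq\inf_{\pi,\,\eta}\ \sup_{(x_t,y_t)_{t\leq T}}\Reg_T(\cF)\,.
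\]
The table gives the answer as a power of $T$, next to the classical upper bound for EWA and to the minimax regret over all forecasters. The last two rows refer to the worst class with metric entropy $O(\epsilon^{-p})$, where $0<p<2$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
Class & Classical bound & $\cE_T$ (this paper) & Minimax\\
\hline
Lipschitz & $1/2$ & $1/3$ & $1/3$\\
$W^{s,q}$, $q\geq2$ & $1/(s+1)$ & $1/(2s+1)$ & $1/(2s+1)$\\
$W^{s,q}$, $1<q<2$ & $1/(s+1)$ & $1/(2s+2-2/q)$ & $1/(2s+1)$\\
$W^{s,1}$, $s\geq2$ & $1/(s+1)$ & $1/(2s+1)$ & $1/(2s+1)$\\
Convex classes & $p/(p+1)$ & $\min\{p,1\}/2$ & $p/(p+2)$\\
All classes & $p/(p+1)$ & $p/(p+1)$ & $p/(p+2)$\\
\hline
\end{tabular}
\end{center}
Our upper and lower bounds match up to constants, except for logarithmic factors in two cases: $q=1$, and convex classes with $p\geq1$.

\subsection{Why the classical bound does not settle the question}

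The square loss is $1/8$-exp-concave on $[-1,1]$. With $\eta=1/8$ and uniform weights on a minimal $\epsilon$-net, EWA therefore satisfies
\begin{equation}\label{eq:classical}
\Reg_T(\cF)\leq4\epsilon T+8\log\cN_\infty(\cF,\epsilon)\,;
\end{equation}
see \citet[Proposition~3.1]{CBL06} and \citet{Vov06}. Under an entropy of order $\epsilon^{-p}$, this gives $T^{p/(p+1)}$. \citet{RS14} obtained $T^{p/(p+2)}$ by a chaining argument. \citet{GG15} reached that rate with an explicit chaining algorithm, which they motivate (in their Section~1.1) by the suboptimality of~\eqref{eq:classical}.

Two things could make~\eqref{eq:classical} pessimistic. First, it compares $f$ with its nearest neighbor in the net, although another element may have a smaller loss. Second, it keeps $\eta$ within the range of exp-concavity, although the forecaster is defined for every $\eta$. The first point matters for $W^{s,1}$, and the second one for H\"older classes.

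\subsection{Replacing exp-concavity with concentration}

Consider Lipschitz functions. The Kolmogorov--Tikhomirov net consists of zigzags with $n$ pieces of slope $\pm1$. To make the approximation term of order $T^{1/3}$ we take $n\approx T^{2/3}$, and to pay only $T^{1/3}$ for the $e^{O(n)}$ experts we need $\eta\approx T^{1/3}$. At such a learning rate, each round costs up to $\eta$ times the variance of the experts' predictions under the current weights.

This variance turns out to be very small. A uniformly drawn zigzag is a simple random walk, so it is much flatter than the Lipschitz condition requires. We show that its fluctuations stay small after an arbitrary reweighting by past losses. The algorithm thus works at a single scale, and dyadic scales appear only when the variances are summed in the proof.

Our lower bounds show that the learning rate faces two opposite constraints.
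\begin{itemize}
\item If $\eta$ is small, the weights carry too little information to follow the many small, independent oscillations that the class allows.
\item If $\eta$ exceeds a numerical constant, the environment can extract a constant regret from each direction in which the class has a spike, by pushing the prediction up and down.
\end{itemize}
The ball $W^{s,q}$ escapes the first constraint when $q=1$ and the second one when $q\geq2$. For $1<q<2$ it escapes neither.

\subsection{Related works and contributions}

\paragraph{Exponential weights on nets} The closest result is due to \citet{KKM16}. For isotonic regression on a known design, they prove that EWA on a coarse net, with a constant learning rate, is optimal up to a logarithmic factor. Our case $q=1$ is of the same nature. It relies on unbiased discretization, an idea that goes back to Maurey's empirical method and was used for two-part codes by \citet{BHLL08}. Theorem~\ref{thm:small} shows that no such argument can work for Lipschitz functions. With i.i.d.\ data, aggregation on a net is discussed by \citet{RST17}, and the role of the learning rate for finite classes by \citet{LM13} and \citet{HRW26}. For the log loss, \citet{Rya16} constructs a class on which all priors fail. We are not aware of earlier bounds on $\cE_T$ that improve the exponent of~\eqref{eq:classical} for H\"older classes, nor of lower bounds above the minimax rate that hold for all nets and all learning rates.

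\paragraph{Other forecasters} Near-optimal regret on Sobolev and Besov balls is achieved by kernel methods for $q\geq2$ \citep{ZGGR21} and by wavelet methods \citep{LGW25}. The links between exponential weights and regularization are well known \citep{HEK18}, and our upper bounds for general convex classes use them, together with the log-determinant analysis of \citet{Vov01} and \citet{AW01}. Our lower bound for large $\eta$ is stated in terms of the eluder sequences of \citet{RVR13}. Its starting point, that every round contributes a nonnegative term to the regret, was used for linear losses by \citet{GM16}.

\paragraph{Contributions and outline} Section~\ref{sec:lip} proves that uniform EWA on the classical net is minimax for Lipschitz functions. Section~\ref{sec:lower} proves the two lower bounds. Section~\ref{sec:rates} states the resulting rates, together with those of penalized least squares. The upper bounds for convex classes and the remaining proofs are in the appendix.

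\subsection{Notation and a regret identity}

We write $\cN_\infty(\cF,\epsilon)$ for the smallest cardinality of an $\epsilon$-net in the sup norm that is contained in $\cF$. We say that $\cF$ has \emph{entropy $O(\epsilon^{-p})$} if $\log\cN_\infty(\cF,\epsilon)\leq C\epsilon^{-p}$ on $(0,1]$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, never depend on $T$, $\pi$ or $\eta$. Rates are understood for $T$ large enough. If a forecaster has worst-case regret $R$ at horizon $T$, then $\Reg_t(\cF)\leq R$ for all $t\leq T$, since appending rounds labeled by $f$ cannot decrease the regret against $f$.

A \emph{penalized least squares} forecaster (PLS) is given by a function $\Psi:\R^\cX\to[0,\infty]$ with minimum $0$, which may depend on $T$ but not on the data. It predicts $\hat f_t(x_t)$, where $\hat f_t$ is a minimizer, assumed to exist, of $L_{t-1}+\Psi$. We let $\cP_T(\cF)$ be the infimum of the worst-case regrets of such forecasters.

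It is convenient to work with the gains $w_t(z)\triangleq2y_tz-z^2$ and $W_t(f)\triangleq\sum_{t'\leq t}w_{t'}(f(x_{t'}))$. Set
\[
\Phi_t\triangleq\frac1\eta\log\sum_g\pi(g)e^{\eta W_t(g)}\quad\text{for EWA},\qquad \Phi_t\triangleq\max_g\bigl\{W_t(g)-\Psi(g)\bigr\}\quad\text{for PLS}.
\]
The quantity $\Delta_t\triangleq\Phi_t-\Phi_{t-1}-w_t(\hat y_t)$ is a version of the mixability gap of \citet{REGK14}. Since $\Phi_0=0$,
\begin{equation}\label{eq:identity}
\Reg_t(\cF)=\sup_{f\in\cF}W_t(f)-\Phi_t+\sum_{t'\leq t}\Delta_{t'}\,.
\end{equation}
For EWA at a given round $t$, let $Z=g(x_t)$, and let $\E_\tau$ and $\Var_\tau$ refer to the law of $g$ proportional to $\rho_t(g)e^{\tau\eta w_t(Z)}$. As $\E_0w_t(Z)=w_t(\hat y_t)-\Var_0Z$, we have $\Delta_t=J_t-\Var_0Z$, where
\begin{equation}\label{eq:J}
J_t\triangleq\frac1\eta\log\E_0e^{\eta w_t(Z)}-\E_0w_t(Z)=\int_0^1(\E_\tau-\E_0)\,w_t(Z)\,d\tau=\eta\int_0^1(1-\tau)\Var_\tau w_t(Z)\,d\tau\,.
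\end{equation}

\section{Exponential weights on the Kolmogorov--Tikhomirov net}\label{sec:lip}

In this section $\cF$ is the set of $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$. For $n\geq1$, consider the set of paths
\[
\cH_n\triangleq\bigl\{(h_0,\dots,h_n)\in\{-n,\dots,n\}^{n+1}:\ h_0\text{ is even and }|h_{j+1}-h_j|=1\text{ for all }j<n\bigr\}.
\]
Let $g_h\in\cF$ be the piecewise-linear function with $g_h(j/n)=h_j/n$. The set $\cG_n\triangleq\{g_h:h\in\cH_n\}$ is the net of \citet{KT61}.

\subsection{Preliminary: random walks in quadratic potentials}

The following lemma drives the analysis. Its bound does not depend on the coefficients $b_j$, which are the only place where the labels will enter.

\begin{lemma}\label{lem:walk}
Let $a_j\geq0$ and $b_j\in\R$, and draw $h\in\cH_n$ with probability proportional to $\exp\sum_j(b_jh_j-a_jh_j^2)$. There is an absolute constant $C$ such that, for every set $I\subseteq\{0,\dots,n\}$ of consecutive integers and every $i\in I$,
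\[
\Var h_i\leq C\biggl(|I|+\frac1{\sum_{j\in I}a_j}\biggr).
\]
\end{lemma}

The proof, in Appendix~\ref{app:walk}, tracks the strong log-concavity of the marginals along the path. It is a discrete counterpart of an argument of \citet{BL76}.

\subsection{A minimax regret bound}

\begin{theorem}\label{thm:lip}
There is an absolute constant $C$ such that, for all $n,T\geq1$ and $0<\eta\leq n$, EWA with the uniform prior on $\cG_n$ satisfies
\[
\Reg_T(\cF)\leq C\biggl(\frac Tn+\frac n\eta+\sqrt{\frac{\eta T}n}\biggr).
\]
In particular, the choices $n=\lceil T^{2/3}\rceil$ and $\eta=T^{1/3}$ give $\Reg_T(\cF)\lesssim T^{1/3}$.
\end{theorem}

\begin{remark}
For $1/T\leq\eta\leq T^{1/3}$, the choice $n=\lceil\sqrt{\eta T}\rceil$ gives a regret of order $\sqrt{T/\eta}$. By Theorem~\ref{thm:small} below, no prior on $\cF$ does better at this learning rate. Hence~\eqref{eq:classical} is sharp for constant $\eta$, and $\eta\gtrsim T^{1/3}$ is necessary for the minimax rate.
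\end{remark}

\begin{remark}
The forecaster always predicts with a $1$-Lipschitz function. The recursions of Appendix~\ref{app:walk} compute $\hat y_t$ in $O(n^2)=O(T^{4/3})$ operations. This is slower than the Dyadic Chaining Algorithm of \citet{GG15}, whose regret bound is $O(T^{1/3}\log T)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Set $\kappa=\eta/n\leq1$. We bound the terms of~\eqref{eq:identity} in turn.

\medskip\noindent\emph{Part 1: the potential.}
Let $f\in\cF$. Choose an even $h_0\in[-n,n]$ within distance $1$ of $nf(0)$. Given $h_j$, move one step toward $nf((j+1)/n)$, or in any allowed direction in case of equality. By induction, $h\in\cH_n$ and $|h_j-nf(j/n)|\leq1$ for all $j$, so that $\|g_h-f\|_\infty\leq2/n$. The gains are $4$-Lipschitz on $[-1,1]$, and $|\cG_n|\leq(n+1)2^n\leq4^n$. Thus
\begin{equation}\label{eq:part1}
\sup_{f\in\cF}W_T(f)-\Phi_T\leq\frac{8T}n+\frac{\log4}\kappa\,.
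\end{equation}

\noindent\emph{Part 2: the gap at one round.}
If $x=(j+\theta)/n$ with $\theta\in[0,1]$, then $(h_{j+1}-h_j)^2=1$ yields
\[
n\,g_h(x)=(1-\theta)h_j+\theta h_{j+1}\,,\qquad n^2g_h(x)^2=(1-\theta)h_j^2+\theta h_{j+1}^2-\theta(1-\theta)\,.
\]
All the laws in~\eqref{eq:J} are therefore of the form considered in Lemma~\ref{lem:walk}. Each past input adds a total of $\eta/n^2$ to the coefficients $a_j$ of its neighboring grid points.

Let $D$ be the dyadic interval of length $2^{-m}$ that contains $x_t$, and let $N_{t,m}$ be the number of earlier inputs in $D$. Take $I=\{\lfloor n\inf D\rfloor,\dots,\lceil n\sup D\rceil\}$. Then $|I|\leq n2^{-m}+3$ and $\sum_{j\in I}a_j\geq\eta N_{t,m}/n^2$, and $nZ$ is a convex combination of coordinates $h_i$ with $i\in I$. By~\eqref{eq:J} and Lemma~\ref{lem:walk}, for every $m\geq0$,
\begin{equation}\label{eq:part2}
\Delta_t\leq8\eta\sup_{0\leq\tau\leq1}\Var_\tau Z\leq C\Bigl(\kappa2^{-m}+\frac1n+\frac1{N_{t,m}}\Bigr).
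\end{equation}
We also have $\Delta_t\leq4$, since $w_t$ maps $[-1,1]$ into an interval of length $4$.

\medskip\noindent\emph{Part 3: summation over the rounds.}
Let $m_t$ be the smallest $m\geq0$ such that $N_{t,m}<2^m/\kappa$. In a given interval of level $m$, only the first $\lceil2^m/\kappa\rceil$ inputs can have $m_t=m$. Hence at most $2\cdot4^m/\kappa$ rounds have $m_t=m$. Those with $m_t=0$ contribute at most $8/\kappa$. If $m_t=m\geq1$, then~\eqref{eq:part2} at level $m-1$ gives $\Delta_t\lesssim\kappa2^{-m}+1/n$. Therefore
\[
\sum_{t=1}^T\Delta_t\lesssim\frac1\kappa+\frac Tn+\sum_{m\geq1}\min\bigl\{2^m,\,\kappa T2^{-m}\bigr\}\lesssim\frac1\kappa+\frac Tn+\sqrt{\kappa T}\,.
\]
Adding~\eqref{eq:part1} completes the proof.
\end{proof}

\section{Lower bounds for all nets and all learning rates}\label{sec:lower}

\subsection{Small learning rates}

We say that $\cF$ \emph{has cubes of order $p$} if there are a nonzero vector $a\in[-1,1]^\ell$ and constants $q\in(1,2]$, $c_0\in(0,1]$ and $C_0>0$ with the following property. For each $n\geq1$, setting $\delta=c_0n^{-1/p}$, there are points $x_{i,l}$ ($i\leq n$, $l\leq\ell$) such that:
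\begin{itemize}
\item[(a)] for every $g\in\cF$, the numbers $D_ig\triangleq\sum_la_l\,g(x_{i,l})$ satisfy $\sum_i|D_ig|^q\leq n(C_0\delta)^q$;
\item[(b)] for every $\sigma\in\{-1,1\}^n$, some $f_\sigma\in\cF$ satisfies $f_\sigma(x_{i,l})=\delta\sigma_ia_l$ for all $i,l$.
\end{itemize}
The $D_i$ are typically finite differences. Appendix~\ref{app:sobolev} checks this property for the Lipschitz class with $p=1$, and for Sobolev balls with $q>1$.

\begin{theorem}\label{thm:small}
Assume that $\cF$ has entropy $O(\epsilon^{-p})$ and cubes of order $p$. Then, for every prior on $\cF$ and every $\eta>0$, the worst-case regret of EWA is at least $c\,T(1+\eta T)^{-1/(p+1)}$.
\end{theorem}

\begin{proof}
\emph{Part 1: the weights carry little information.}
Let $\gamma=(1+\eta T)^{-1/(p+1)}$. Split the support of $\pi$ into $N\leq\cN_\infty(\cF,\gamma)$ nonempty cells of diameter at most $2\gamma$, and let $\tilde\pi$ be the average of the $N$ conditional distributions of $\pi$. On a cell $Q$, the function $L_{t-1}$ varies by at most $8T\gamma$. Thus, for $g\in Q$,
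\[
\rho_t(g)\leq\rho_t(g\mid Q)\leq e^{8\eta T\gamma}\pi(g\mid Q)=Ne^{8\eta T\gamma}\tilde\pi(g)\,.
\]
Since $\eta T\gamma\leq\gamma^{-p}$, we get $\KL(\rho_t\|\tilde\pi)\leq K\triangleq C\gamma^{-p}$ for all data and all $t\leq T$.

\medskip\noindent\emph{Part 2: a random sequence.}
Draw $\sigma$ uniformly from $\{-1,1\}^n$. At each round, draw $(i,l)$ uniformly and independently, and set $(x_t,y_t)=(x_{i,l},\sigma_ia_l)$. The expected gain of $f_\sigma$ per round is at least $\delta\|a\|_2^2/\ell$. That of the forecaster is at most $2S_t/(n\ell)$, where $S_t=\E\sum_g\rho_t(g)\sum_i\sigma_iD_ig$.

The measure $\tilde\pi$ does not depend on $\sigma$. The Donsker--Varadhan inequality, Jensen's inequality and the bound $\log\cosh u\leq|u|^q$ therefore give, for all $\lambda>0$,
\[
\lambda S_t\leq K+\log\sum_g\tilde\pi(g)\prod_i\cosh(\lambda D_ig)\leq K+n(\lambda C_0\delta)^q .
\]
Making the last two terms equal, we obtain $S_t\leq2nC_0\delta(K/n)^{1-1/q}$. Since $q>1$, we can take $n=\lceil C'K\rceil$ with $C'$ so large that $2S_t/n\leq\delta\|a\|_2^2/2$. The expected regret is then at least $T\delta\|a\|_2^2/(2\ell)$, and $\delta\asymp\gamma$.
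\end{proof}

\subsection{Large learning rates}

The next bound holds as soon as $\eta\geq6$. It also holds for every penalty, convex or not, whether or not its minimizers lie in $\cF$.

\begin{theorem}\label{thm:large}
Let $0<r\leq1/512$. Assume that $\cF$ contains $0$ and functions $g_1,\dots,g_M$ such that, for some points $x^{(1)},\dots,x^{(M)}$,
\[
g_i(x^{(i)})=r\qquad\text{and}\qquad\sum_{j<i}g_i(x^{(j)})^2\leq r^2\qquad(1\leq i\leq M).
\]
If $T\geq M^2/r^2$, then the worst-case regret is at least $M/2048$ for every PLS forecaster, and for every EWA forecaster with $\eta\geq6$ whose experts are bounded by $1/8$.
\end{theorem}

\begin{proof}
An \emph{up-pair} consists of two consecutive rounds with the same input and with labels $(1,-3/4)$. A \emph{down-pair} has labels $(-1,3/4)$.

\medskip\noindent\emph{Part 1: raising the prediction has a cost.} We show two facts.
\begin{itemize}
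\item[(A)] If $|y_t|\geq3/4$, then $\Delta_t\geq0$.
\item[(B)] If rounds $t,t+1$ form an up-pair, $x_{t+2}=x_t$ and $|\hat y_t|,|\hat y_{t+2}|\leq1/8$, then $\Delta_t\geq(\hat y_{t+2}-\hat y_t)/4$.
\end{itemize}
In the situation of (B), the total gain over the pair is $U(z)=z/2-2z^2$.

We begin with EWA. Let $|y_t|\geq3/4$ and $v=\Var_0Z$. On $[-1/8,1/8]$, the derivative $w_t'$ has the sign of $y_t$ and $|w_t'|\geq5/4$. Consider the law with density $1+4\,\mathrm{sign}(y_t)(Z-\hat y_t)\geq0$ with respect to $\rho_t$. It raises the mean of $w_t(Z)$ by at least $5v$. Its Kullback--Leibler divergence from $\rho_t$ is at most its $\chi^2$ divergence, which is $16v$. The Donsker--Varadhan inequality gives $J_t\geq5v-16v/\eta\geq2v$. Hence $\Delta_t\geq J_t/2\geq0$, which is (A).

For (B), recall that tilting a law on $\R$ by an increasing function increases the mean of every increasing function. On $[-1/8,1/8]$, the functions $w_t(z)=2z-z^2$, $w_t(z)-z$ and $w_t(z)/2-U(z)=z/2+3z^2/2$ are increasing. Since $\rho_{t+2}\propto\rho_te^{\eta U(Z)}$, we deduce from~\eqref{eq:J} that
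\[
4\Delta_t\geq2J_t\geq(\E_{1/2}-\E_0)\,w_t(Z)\geq\E_{1/2}Z-\hat y_t\geq\hat y_{t+2}-\hat y_t\,.
\]

We turn to PLS. Evaluating $W_t-\Psi$ at $\hat f_t$ gives (A). For (B), the optimality of $\hat f_{t+2}$ implies $(W_{t-1}-\Psi)(\hat f_{t+2})+U(\hat y_{t+2})\geq\Phi_{t-1}+U(\hat y_t)$. Evaluating $W_t-\Psi$ at $\hat f_{t+2}$, we get
\[
\Delta_t\geq(w_t-U)(\hat y_{t+2})-(w_t-U)(\hat y_t)\,.
\]
The function $w_t-U$ has slope at least $1$ on $[-1/8,1/8]$. This proves (B) when $\hat y_{t+2}\geq\hat y_t$, and (A) covers the other case.

\medskip\noindent\emph{Part 2: the sequence.}
Let $A=\lceil M/r\rceil$ and $k=\lfloor1/(128r)\rfloor$. A \emph{cycle} consists of $4A$ down-pairs, then $8A$ up-pairs, then $4A$ down-pairs. During a cycle, the sum of the labels goes from $0$ to $-A$, then to $A$, and back to $0$. For $i=1,\dots,M$ in turn, we play $k$ cycles at the input $x^{(i)}$. This takes $32AkM\leq M^2/(2r^2)\leq T$ rounds.

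We may assume that the worst-case regret is at most $M/4\leq Ar/4$. By~\eqref{eq:identity} and (A), we then have $\Phi_t\geq\sup_{\cF}W_t-Ar/4$ throughout the sequence. Consider a time $t$ between two pairs at which the next round belongs to the $i$-th group of cycles. Let $\nu\leq32Ak$ be the number of rounds already played in this group, and let $\mu\in[-A,A]$ be the sum of their labels. For every function $g$,
\[
W_t(g)=2\mu\,g(x^{(i)})-\nu\,g(x^{(i)})^2-32Ak\sum_{j<i}g(x^{(j)})^2 .
\]
In particular $W_t(g_i)\geq2\mu r-64Akr^2\geq2\mu r-Ar/2$. On the other hand, $\Phi_t$ is at most $\sum_g\rho_{t+1}(g)W_t(g)$ for EWA, and at most $W_t(\hat f_{t+1})$ for PLS. In both cases, the prediction $z=\hat y_{t+1}$ satisfies
\begin{equation}\label{eq:forced}
2\mu z-\nu z^2\geq\Phi_t\geq\max\{0,\,2\mu r-Ar/2\}-Ar/4\,.
\end{equation}

\noindent\emph{Part 3: summation over the cycles.}
Inequality~\eqref{eq:forced} forces $z\leq r/8$ when $\mu=-A$, and $z\geq5r/8$ when $\mu=A$. It also forces $|z|\leq1/8$ once $\nu\geq32A$, that is, after the first cycle of the group. In every later cycle we can thus sum (B) over the up-pairs. The sum telescopes, and the cycle contributes at least $r/8$ to $\sum_t\Delta_t$.

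At the end of the sequence, $W_t(g)\leq0$ for all $g$, so that $\Phi_t\leq0=W_t(0)$. By~\eqref{eq:identity} and (A), the regret is at least $M(k-1)r/8$. Finally, $k-1\geq1/(256r)$ because $r\leq1/512$.
\end{proof}

\section{Exact rates}\label{sec:rates}

We now combine these lower bounds with matching upper bounds. For convex classes, the latter use priors of the form $e^{-\eta\Psi}$ with a large $\eta$. They are established in Appendix~\ref{app:convex}.

\subsection{Classes with a given metric entropy}

\begin{theorem}\label{thm:entropy}
Let $0<p<2$, and consider the classes with entropy $O(\epsilon^{-p})$.
\begin{itemize}
\item[(i)] All of them satisfy $\cE_T(\cF)\lesssim T^{p/(p+1)}$, and one of them satisfies $\cE_T(\cF)\gtrsim T^{p/(p+1)}$.
\item[(ii)] All the convex ones satisfy $\cE_T(\cF)\lesssim T^{\min\{p,1\}/2}$. One convex and symmetric class satisfies $\cE_T(\cF)\gtrsim T^{p/2}$ if $p<1$, and $\cE_T(\cF)\gtrsim\sqrt T/\log T$ if $p\geq1$.
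\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:entropy}. For every $p\in(0,2)$ we have $p/(p+2)<\min\{p,1\}/2<p/(p+1)$. Convexity thus always improves on the classical exponent, but it does not suffice to match the chaining algorithm.

\subsection{H\"older and Sobolev classes}

For an integer $s\geq1$ and $q\in[1,\infty]$ with $(s,q)\neq(1,1)$, we define the Sobolev ball on $[0,1]$ by
\[
\cW^{s,q}\triangleq\bigl\{f_\phi:\|\phi\|_{L^q}\leq1/8\bigr\}\,,\qquad f_\phi(x)\triangleq\int_0^x\frac{(x-u)^{s-1}}{(s-1)!}\,\phi(u)\,du\,.
\]
This class has entropy $O(\epsilon^{-1/s})$ \citep{BS67}. By Theorem~2 of \citet{GG15}, its minimax regret is $O(T^{1/(2s+1)})$, and this order is optimal for every $q$ (see Appendix~\ref{app:sobolev}). The H\"older class of regularity $\beta=j+\alpha$, with $j$ an integer and $0<\alpha\leq1$, consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,j$ are bounded by $1$, the last one being $\alpha$-H\"older with a fixed constant.

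\begin{theorem}\label{thm:sobolev}
Every H\"older class of regularity $\beta>1/2$ satisfies $\cE_T\lesssim T^{1/(2\beta+1)}$. Moreover,
\begin{align*}
\cE_T(\cW^{s,q})&\asymp T^{1/(2s+1)}&&\text{if }2\leq q\leq\infty,\\
\cE_T(\cW^{s,q})&\asymp T^{1/(2s+2-2/q)}&&\text{if }1<q<2,\\
T^{1/(2s+1)}\lesssim\cE_T(\cW^{s,q})&\lesssim T^{1/(2s+1)}(\log T)^{2s/(2s+1)}&&\text{if }q=1.
\end{align*}
For all $q$, including $q=1$, we have $\cP_T(\cW^{s,q})\asymp T^{1/(2s+2-2/\min\{q,2\})}$.
\end{theorem}

The proof is in Appendix~\ref{app:sobolev}. The two optimal regimes call for opposite tunings. For $q\geq2$, Theorem~\ref{thm:small} requires $\eta\gtrsim T^{1/(2s+1)}$, whereas for $q=1$, Theorem~\ref{thm:large} requires $\eta<6$.

\begin{remark}
For $q<2$, the rate $\cP_T/T$ is that of the best \emph{linear} estimator in statistics \citep{DJ98}. With independent noise, a total variation penalty beats this rate \citep{MG97}. With individual sequences, no fixed penalty does. For instance, on $\cW^{2,1}$ the best penalty has regret of order $T^{1/4}$, while the minimax regret is of order $T^{1/5}$.
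\end{remark}

\begin{remark}
For convex $\cF$, allowing only uniform priors would not change $\cE_T(\cF)$. Indeed, for fixed $T$ and $\eta$, replacing each atom by a tight cluster with a proportional number of points changes the predictions arbitrarily little, uniformly over the data. Unlike $\cG_n$, the resulting nets may be far from minimal.
\end{remark}

\begin{remark}
Our lower bounds on $\cE_T$ concern experts taken in $\cF$ and a learning rate that is constant over time, as in~\eqref{eq:classical}. They do not cover time-varying rates. The radius $1/8$ is used in Theorem~\ref{thm:large}, to keep the labels away from the range of the experts. We do not know whether the logarithmic factors in Theorems~\ref{thm:entropy} and~\ref{thm:sobolev} are needed.
\end{remark}

\appendix

\section{Upper bounds for convex classes}\label{app:convex}

Throughout this appendix, $\cF$ is convex and totally bounded. We first check that EWA can imitate a penalty, and then construct two penalties.

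\begin{lemma}\label{lem:imitate}
Let $\Theta\subset\R^N$ be compact and convex, let $\theta\mapsto f_\theta\in\cF$ be affine, and let $\Psi$ be continuous and strongly convex on $\Theta$. Set $H_t(\theta)=L_t(f_\theta)+\Psi(\theta)$, and let $\theta_t$ minimize $H_{t-1}$. If the predictions $f_{\theta_t}(x_t)$ have worst-case regret $R$, then $\cP_T(\cF)\leq R$ and $\cE_T(\cF)\leq R+1$.
\end{lemma}

\begin{proof}
For the first claim, use the penalty $f\mapsto\min\{\Psi(\theta):f_\theta=f\}-\min\Psi$. For the second, fix $\zeta>0$. The functions $H_t$, over all data and all $t\leq T$, are equicontinuous. Hence some finite set $\Theta_0\subseteq\Theta$ contains a $\zeta$-minimizer of each of them. Take the prior proportional to $e^{-\eta\Psi}$ on $\Theta_0$, with $\eta>\log|\Theta_0|/\zeta$. Then $\rho_t\propto e^{-\eta H_{t-1}}$, so that
\[
\E_{\rho_t}H_{t-1}\leq\min_{\Theta_0}H_{t-1}+\frac{\log|\Theta_0|}\eta\leq H_{t-1}(\theta_t)+2\zeta\,.
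\]
By strong convexity, $\E_{\rho_t}\|\theta-\theta_t\|^2\to0$ as $\zeta\to0$, uniformly over the data. For $\zeta$ small enough, the two predictions always differ by at most $1/(4T)$.
\end{proof}

\subsection{A quadratic penalty}

Let $\rho$ and $\nu$ be finitely supported probabilities on $\cF$ and $\cX$. Let $\omega_1\geq\omega_2\geq\cdots$ be the singular values of the matrix with entries $\sqrt{\rho(f)\nu(x)}\,f(x)$; they are at most $1$. Define
\[
\cS_T(\cF)\triangleq\sup_{\rho,\nu}\sum_j\log\bigl(1+\sqrt T\,\omega_j\bigr).
\]
Comparison with an integral shows that, for $\alpha>1$,
\begin{equation}\label{eq:decay}
\omega_j\leq Cj^{-\alpha}\ \text{ for all }j,\rho,\nu\qquad\Longrightarrow\qquad\cS_T(\cF)\lesssim T^{1/(2\alpha)} .
\end{equation}

\begin{theorem}\label{thm:spectral}
Both $\cE_T(\cF)$ and $\cP_T(\cF)$ are at most $20\,\cS_T(\cF)+9$.
\end{theorem}

\begin{proof}
Let $f_1,\dots,f_N\in\cF$ be a $1/T$-net. Let $\Theta$ be the simplex of $\R^N$, and set $v(x)=(f_i(x))_{i\leq N}$ and $f_\theta(x)=\theta^\top v(x)$. We take $\Psi(\theta)=\theta^\top P\theta$ for a positive definite matrix $P$.

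\medskip\noindent\emph{Part 1: the regret for a given $P$.}
Write $v_t=v(x_t)$ and $A_t=P+\sum_{t'\leq t}v_{t'}v_{t'}^\top$. For $\theta=\theta_t+h\in\Theta$, the optimality of $\theta_t$ gives $H_{t-1}(\theta)\geq H_{t-1}(\theta_t)+h^\top A_{t-1}h$. Hence
\[
H_t(\theta)-H_{t-1}(\theta_t)-(y_t-\hat y_t)^2\geq h^\top A_th-4|v_t^\top h|\geq-4v_t^\top A_t^{-1}v_t\geq-4\log\frac{\det A_t}{\det A_{t-1}}\,.
\]
We take $\theta=\theta_{t+1}$ and sum over $t$. This shows that the regret is at most $4+\max_iP_{ii}+4\log(\det A_T/\det P)$, and thus at most $4+4\max_{\rho,B}\Gamma(P,\rho,B)$, where
\[
\Gamma(P,\rho,B)\triangleq\sum_i\rho_iP_{ii}+\log\det(P+TB)-\log\det P\,.
\]
Here $\rho$ ranges over $\Theta$, and $B$ over the closed convex hull of the matrices $v(x)v(x)^\top$.

\medskip\noindent\emph{Part 2: the choice of $P$.}
The function $\Gamma$ is continuous, and it is concave in $(\rho,B)$ on a compact convex set. It is also convex in $P$ \citep[as in][]{DC01}. Indeed, its second derivative in a symmetric direction $V$ is $\tr(P^{-1}V)^2-\tr((P+TB)^{-1}V)^2$, which is nonnegative because $P^{-1}\succeq(P+TB)^{-1}\succ0$. By Sion's minimax theorem, $\inf_P\max_{\rho,B}\Gamma=\max_{\rho,B}\inf_P\Gamma$.

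Fix $(\rho,B)$. Let $\rho'$ be the average of $\rho$ and the uniform distribution, and let $D=\mathrm{diag}(\rho')$. Denote by $\omega_j^2$ the eigenvalues of $D^{1/2}BD^{1/2}$, and set $z_j=\sqrt T\omega_j$. By the definition of $\cS_T$ and by continuity, $\sum_j\log(1+z_j)\leq\cS_T(\cF)$. Take $P=D^{-1/2}QD^{-1/2}$, where $Q$ has the same eigenvectors as $D^{1/2}BD^{1/2}$ and has eigenvalues $q_j>0$. Since $\rho\leq2\rho'$,
\[
\Gamma(P,\rho,B)\leq\sum_j\bigl(2q_j+\log(1+z_j^2/q_j)\bigr).
\]
With $q_j=\min\{1,z_j\}$, or $q_j\to0$ if $z_j=0$, the $j$-th term is at most $5\log(1+z_j)$. Hence some $P$ satisfies $\max_{\rho,B}\Gamma\leq5\cS_T(\cF)+1$, and Lemma~\ref{lem:imitate} applies.
\end{proof}

\subsection{An entropic penalty}

The second penalty uses the product of simplices of \citet{GG15}, restricted so that the predictions stay in $\cF$.

\begin{lemma}\label{lem:entropic}
If $\cF$ has entropy $O(\epsilon^{-p})$ with $p<2$, then $\cE_T(\cF)\lesssim\sqrt T$.
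\end{lemma}

\begin{proof}
For $0\leq k\leq K=\lceil\log_2T\rceil$, let $\cF^{(k)}\subseteq\cF$ be a minimal $2^{-k}$-net, and let $f^{[k]}\in\cF^{(k)}$ be nearest to $f$. Set $f^{[-1]}=0$. The increments $f^{[k]}-f^{[k-1]}$ form a set $\{g^{(k)}_i:i\leq N_k\}$ with $\log N_k\lesssim2^{kp}$, and they are bounded by $r_k=3\cdot2^{-k}$.

Let $\Theta$ be the set of tuples of probability vectors $\theta^{(k)}\in\R^{N_k}$ such that $f_\theta=\sum_{k,i}\theta^{(k)}_ig^{(k)}_i$ lies in the convex hull of $\cF^{(K)}$. Every $f^{[K]}$ has this form. Take
\[
\Psi(\theta)=\sum_k\lambda_k\KL\bigl(\theta^{(k)}\,\|\,\text{uniform}\bigr),\qquad\lambda_k=r_k\sqrt{T/(1+\log N_k)}\,.
\]
The negative entropy is $1$-strongly convex in the $\ell^1$ norm. With $d_k=\|\theta^{(k)}-\theta_t^{(k)}\|_1$, we thus have
\[
H_t(\theta)-H_{t-1}(\theta_t)-(y_t-\hat y_t)^2\geq\sum_k\Bigl(\frac{\lambda_kd_k^2}2-4r_kd_k\Bigr)\geq-8\sum_k\frac{r_k^2}{\lambda_k}\,.
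\]
Summing as before, and using $\Psi\leq\sum_k\lambda_k\log N_k$, we bound the regret by $4+9\sqrt T\sum_kr_k\sqrt{1+\log N_k}$. The sum is bounded because $p<2$, and Lemma~\ref{lem:imitate} applies.
\end{proof}

\section{Remaining proofs}

\subsection{Proof of Lemma~\ref{lem:walk}}\label{app:walk}

Let $v\geq0$. We call a nonnegative function $F$ on $2\Z$ or $2\Z+1$ \emph{$v$-concave} if its support is a finite set of consecutive points and $F(k-2)F(k+2)\leq e^{-v}F(k)^2$ for all $k$. The product of a $v$-concave function and a $v'$-concave function is $(v+v')$-concave.

\medskip\noindent\emph{Part 1: one step of the walk.}
We claim that if $F$ is $v$-concave with $v\leq1$, then $SF(k)\triangleq F(k-1)+F(k+1)$ is $(v-v^2/4)$-concave. Let $F_1,\dots,F_4$ be four consecutive values of $F$, and let $\theta=e^{-v}$. We have $F_1F_3\leq\theta F_2^2$ and $F_2F_4\leq\theta F_3^2$. Since the support has no holes, these inequalities imply $F_1F_4\leq\theta^2F_2F_3$. Therefore
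\[
(F_1+F_2)(F_3+F_4)\leq\theta(F_2+F_3)^2+(1-\theta)^2F_2F_3\leq\Bigl(\frac{1+\theta}2\Bigr)^2(F_2+F_3)^2 .
\]
The claim follows from $((1+\theta)/2)^2=e^{-v}\cosh^2(v/2)\leq e^{-v+v^2/4}$.

\medskip\noindent\emph{Part 2: the law of $h_i$.}
The function $\psi_j(k)=e^{b_jk-a_jk^2}\mathbb I_{|k|\leq n}$ on $j+2\Z$ is $8a_j$-concave. Define
\[
F^-_0=\psi_0\,,\quad F^-_j=\psi_j\cdot SF^-_{j-1}\,,\qquad F^+_n=\psi_n\,,\quad F^+_j=\psi_j\cdot SF^+_{j+1}\,.
\]
All these functions are $0$-concave. The law of $h_i$ is proportional to $F^-_i\cdot SF^+_{i+1}$, the second factor being absent if $i=n$.

We may assume that $\sum_{j\in I}a_j>0$. Let $v=\min\{8\sum_{j\in I}a_j,\,1/|I|\}$, and choose numbers $\alpha_j\in[0,8a_j]$, $j\in I$, with sum $v$. Follow the two recursions from the ends of $I$ toward $i$, using only that $\psi_j$ is $\alpha_j$-concave. The concavity parameters stay in $[0,v]$. Each $j\in I$ adds $\alpha_j$, and each of the $|I|-1$ steps inside $I$ removes at most $v^2/4$. The law of $h_i$ is therefore $v'$-concave with $v'=3v/4$.

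\medskip\noindent\emph{Part 3: the variance.}
Let $k_0$ be a mode of $h_i$. By $v'$-concavity, $j\mapsto\mathbb P(h_i=k_0+2j)\,e^{v'j(j-1)/2}$ is nonincreasing on $j\geq0$. Given $h_i\geq k_0$, the variable $(h_i-k_0)/2$ is thus stochastically dominated by the law on $\{0,1,\dots\}$ proportional to $e^{-v'j(j-1)/2}$. As $v'\leq1$, that law has second moment at most $C/v'$. The same holds to the left of $k_0$, so that $\Var h_i\leq\E(h_i-k_0)^2\leq C/v$. \qed

\subsection{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}

\paragraph{Upper bounds} The bound in (i) is~\eqref{eq:classical}, and the bound in (ii) for $p\geq1$ is Lemma~\ref{lem:entropic}. For $p<1$ we use the classical comparison between Hilbert numbers and entropy numbers \citep{Pie80}. Given $\rho$ and $\nu$, the set
\[
\Bigl\{\sum_f\rho(f)c_f\,f:\ \sum_f\rho(f)c_f^2\leq1\Bigr\}
\]
is an ellipsoid in $L^2(\nu)$ with semi-axes $\omega_j$. By convexity, each of its elements can be written $af-a'f'$ with $f,f'\in\cF$ and $a,a'\in[0,1]$. It is therefore covered by $\cN_\infty(\cF,\epsilon)^2(1+1/\epsilon)^2$ balls of radius $4\epsilon$. If $\omega_j>0$, it also contains a $j$-dimensional ball of radius $\omega_j$, which cannot be covered by fewer than $2^j$ balls of radius $\omega_j/2$. Taking $\epsilon=\omega_j/8$ gives $j\lesssim\omega_j^{-p}$. Theorem~\ref{thm:spectral} and~\eqref{eq:decay} with $\alpha=1/p$ yield $\cE_T(\cF)\lesssim T^{p/2}$.

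\paragraph{Two classes of sequences} On the positive integers, define
\[
\cC=\bigl\{f:|f(i)|\leq i^{-1/p}/8\text{ for all }i\bigr\},\qquad\cB=\Bigl\{f:\sum_i|f(i)|/r_i\leq1/8\Bigr\},
\]
where $r_i=i^{1-1/p}$ if $p<1$, and $r_i=1/\log(i+2)$ if $p\geq1$. The class $\cC$ is also used by \citet{RST17}. In both classes, rounding toward $0$ to multiples of $\epsilon$ produces a proper $\epsilon$-net.

For $\cC$, the log-cardinality of this net is at most $\sum_{i\leq\epsilon^{-p}}\log(1+i^{-1/p}/\epsilon)\lesssim\epsilon^{-p}$. Moreover $\cC$ has cubes of order $p$: take $\ell=1$, $a=1$, $q=2$, $x_{i,1}=n+i$ and $\delta=(2n)^{-1/p}/8$.

For $\cB$, we count the integer sequences with $\sum_i|k_i|/r_i\leq1/\epsilon$. For every $\lambda>0$, their number is at most
\[
e^{\lambda/\epsilon}\prod_i\sum_{k\in\Z}e^{-\lambda|k|/r_i}=e^{\lambda/\epsilon}\prod_i\coth\frac\lambda{2r_i}\,.
\]
If $p\geq1$, the product converges for $\lambda=2$. If $p<1$, comparison with an integral bounds its logarithm by $C\lambda^{-p/(1-p)}$, and we take $\lambda=\epsilon^{1-p}$. In both cases $\cB$ has entropy $O(\epsilon^{-p})$.

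\paragraph{Lower bound in (ii)} Let $\cF=\cC\times\cB$, seen as a class on the disjoint union of the two domains. It is convex, symmetric and bounded by $1/8$, with entropy $O(\epsilon^{-p})$ and cubes of order $p$. If $\eta\leq6$, Theorem~\ref{thm:small} gives a regret $\gtrsim T^{p/(p+1)}\geq T^{\min\{p,1\}/2}$. If $\eta\geq6$, we apply Theorem~\ref{thm:large} in the second factor, with $r=r_M/512$ and $g_i=r\,\mathbb I_{\{i\}}$. The condition $T\geq M^2/r^2$ allows $M\asymp T^{p/2}$ if $p<1$, and $M\asymp\sqrt T/\log T$ if $p\geq1$.

\paragraph{Lower bound in (i)} Let $b=1/8$ and $\cF=\cC\times\{-b,b\}$, where the second factor is the value at an additional point $x_0$. Theorem~\ref{thm:small} again handles $\eta\leq6$. We show that the regret is linear in $T$ when $\eta\geq6$, using only the input $x_0$.

If $\mu$ is the sum of the past labels, the prediction is $b\tanh(2\eta b(\mu-\mu_0))$, where $\mu_0\in[-\infty,\infty]$ depends on $\pi$ and $\eta$. By symmetry we may assume $\mu_0\geq0$, and we compare with the value $b$. If $\mu_0\geq T/2$, we play the label $1$ for $\lfloor T/2\rfloor$ rounds. The predictions are nonpositive, so each round adds at least $b$ to the regret.

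Otherwise we reach $\mu=\mu_0$ with $\lceil\mu_0\rceil$ labels in $[0,1]$, after which the regret is at least $-b^2$. We then repeat the labels $(1,-1)$. On each such pair the predictions are $0$ and $b\tanh(2\eta b)\geq0.9\,b$, so the regret grows by at least $1.8\,b-2b^2\geq b$. \qed

\subsection{Proof of Theorem~\ref{thm:sobolev}}\label{app:sobolev}

Note that $\cW^{s,q}\subseteq\cW^{s,2}$ for $q\geq2$. By Taylor's formula and H\"older's inequality, on every interval $I$ of length at most $h$,
\begin{equation}\label{eq:taylor}
f_\phi\text{ is uniformly within }h^{s-1/q}\|\phi\|_{L^q(I)}\text{ of a polynomial of degree less than }s.
\end{equation}

\paragraph{Upper bounds by a quadratic penalty} Fix $\rho$, $\nu$ and $k\geq1$. Cut $[0,1]$ at the multiples of $1/k$ and at the $k$-quantiles of $\nu$, and treat each cut point as a separate cell. The other cells are open intervals whose length and $\nu$-mass are at most $1/k$. Piecewise polynomials of bounded degree on this partition form a space of dimension at most $Ck$.

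This space approximates a H\"older class within $Ck^{-\beta}$ in $L^2(\nu)$. The same is true of $\cW^{s,q}$ for $q\leq2$, with $\beta=s+1/2-1/q>1/2$, because~\eqref{eq:taylor} bounds the squared error by
\[
k^{-1}k^{-2(s-1/q)}\sum_I\|\phi\|_{L^q(I)}^2\leq k^{-2\beta} .
\]
The matrix that defines the $\omega_j$ is thus within Frobenius distance $Ck^{-\beta}$ of a matrix of rank at most $Ck$. Hence $\sum_{j>Ck}\omega_j^2\lesssim k^{-2\beta}$ for all $k$, and so $\omega_j\lesssim j^{-\beta-1/2}$. Theorem~\ref{thm:spectral} and~\eqref{eq:decay} bound both $\cE_T$ and $\cP_T$ by $CT^{1/(2\beta+1)}$. This proves all the upper bounds, except the one on $\cE_T(\cW^{s,1})$.

\paragraph{Upper bound for $q=1$} Here $s\geq2$, so the kernel that defines $f_\phi$ is $1$-Lipschitz in $u$. Averaging $\phi$ over $T$ cells of length $1/T$ therefore changes $f_\phi$ by at most $1/T$. We may thus assume that $\phi$ is constant on these cells. We describe it by its vector $\xi\in\R^T$ of integrals over the cells, with $\|\xi\|_1\leq1/8$, and we write $f_\xi$ for $f_\phi$.

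Fix $k\geq1$ and give the $j$-th cell the weight $1/T+|\xi_j|$. Group consecutive cells greedily into blocks, each of which either has weight at most $1/k$ or is a single cell. Two consecutive blocks weigh more than $1/k$ together, so there are at most $5k$ blocks.

Fix a closed orthant that contains $\xi$. Consider the vectors $\xi'$ of this orthant that have, on each block, the same $\ell^1$ norm as $\xi$, and whose densities have there the same moments of orders $0,\dots,s-1$. They form a polytope whose vertices have at most $5k(s+1)$ nonzero coordinates. For such a vector $\xi'$, only the block that contains $x$ contributes to $f_{\xi'}(x)-f_\xi(x)$, and it contributes nothing if it is a single cell. Hence $\|f_{\xi'}-f_\xi\|_\infty\leq2k^{-s}$. Writing $\xi$ as the mean of a random vertex $\xi'$, we get
\[
\E L_T(f_{\xi'})=L_T(f_\xi)+\sum_{t=1}^T\Var f_{\xi'}(x_t)\leq L_T(f_\xi)+4Tk^{-2s} .
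\]
So some vertex satisfies the same bound. Rounding its coordinates toward $0$ to multiples of $T^{-2}$ changes the function by at most $1/T$.

Let $\cG\subset\cW^{s,1}$ be the set of all $f_{\xi'}$ such that $\xi'\in T^{-2}\Z^T$, $\|\xi'\|_1\leq1/8$, and $\xi'$ has at most $5k(s+1)$ nonzero coordinates. Then $\log|\cG|\lesssim k\log T$, and uniform EWA on $\cG$ with $\eta=1/8$ has regret $\lesssim k\log T+Tk^{-2s}$. We conclude by taking $k=\lceil(T/\log T)^{1/(2s+1)}\rceil$.

\paragraph{Cubes} Let $\ell=s+1$ and $a_l=(-1)^l\binom s{l-1}2^{-s}$. Fix a smooth function $\psi$ with compact support in $(0,1)$ and with $\psi(l/(s+2))=a_l$ for all $l$. Set
\[
x_{i,l}=\frac1n\Bigl(i-1+\frac l{s+2}\Bigr),\qquad f_\sigma(x)=\delta\sum_{i=1}^n\sigma_i\,\psi(nx-i+1)\,,\qquad\delta=c_0n^{-s} .
\]
For $c_0$ small enough, $f_\sigma\in\cW^{s,\infty}$, which gives (b) for every $q$. Each $D_i$ vanishes on polynomials of degree less than $s$, and $\sum_l|a_l|=1$. For $q\leq2$, \eqref{eq:taylor} then gives $\sum_i|D_ig|^q\leq n\cdot n^{-sq}$ on $\cW^{s,q}$, which is (a). Thus $\cW^{s,q}$ has cubes of order $1/s$ for all $q>1$. The same construction with $s=1$ works for the Lipschitz class of Section~\ref{sec:lip}, which contains $\cW^{1,\infty}$ and satisfies $|D_ig|\leq1/n$.

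\paragraph{Lower bounds} We first recall why every forecaster has worst-case regret $\gtrsim T^{1/(2s+1)}$. Let $n=\lfloor T^{1/(2s+1)}\rfloor$, and present each point $x_{i,1}$ exactly $n^{2s}$ times with independent uniform labels in $\{-1,1\}$. The expected gain of any forecaster is nonpositive. By Khintchine's inequality, that of the best $f_\sigma$ is at least $n(\sqrt2\,c_1-c_1^2)$, where $c_1=c_0|a_1|\leq1$. This settles the lower bounds for $q\geq2$, and the one on $\cE_T(\cW^{s,1})$.

Now let $q<2$. The functions $g_i(x)=(r/a_1)\,\psi(Mx-i+1)$, $i\leq M$, have disjoint supports and take the value $r$. They belong to $\cW^{s,q}$ for $r=cM^{-(s-1/q)}$ with $c\leq1/512$ small enough. The condition $T\geq M^2/r^2$ then allows $M\asymp T^{1/(2s+2-2/q)}$. Theorem~\ref{thm:large} gives the lower bound for PLS, and for EWA with $\eta\geq6$. Finally, if $1<q<2$ and $\eta\leq6$, Theorem~\ref{thm:small} gives a regret $\gtrsim T^{1/(s+1)}$, which is larger since $s+1\leq2s+2-2/q$. \qed

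\end{document}
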